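\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ub}{\overline{u}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Stackelberg controllability with conflicting targets]{Robust Stackelberg controllability with conflicting targets for the Kuramoto--Sivashinsky equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theorems in which the leader of a parabolic Stackelberg game reaches a trajectory exactly assume that the follower's target approaches that trajectory exponentially fast. We ask when this agreement can be dropped for the one--dimensional Kuramoto--Sivashinsky equation with a sufficiently penalized disturbance. The leader acts on an interval $\omega$, and the other regions are finite unions of intervals. Suppose that each point where the follower or the disturbance acts is at least as close to $\omega$ as to the observed region. We prove that the leader can then reach the trajectory for all initial data and all targets that are $L^2$--close to it, at a cost linear in the data. This distance condition is also necessary for that property, provided that no observed point lies between $\omega$ and the other two players and that their penalizations differ. For the linearization at rest with large penalizations we find the exact condition in every configuration. It is weaker, and contains the constant $\sqrt2-1$. For the one--dimensional heat equation with large, distinct penalizations, the distance condition itself is exact.
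\end{abstract}
\maketitle

\section{Main problems. Stackelberg controllability with conflicting targets}

In a Stackelberg game one player, the leader, announces a decision, and a second player, the follower, gives the answer that suits it best. In hierarchic control the leader wants to bring the state of a PDE onto a trajectory $\ub$ at time $T$. The follower wants to keep the state near a target $u_d$ in a region $\cO_d$. In the robust version the follower plays against a worst--case disturbance, so its answer is a saddle point. The reason for having such a hierarchy is that the two players want different things.

Exact controllability in this setting was first proved by Araruna, Fern\'andez-Cara and Santos \cite{AFS} for heat equations; see also \cite{AFGS}. It was extended to the Kuramoto--Sivashinsky (KS) equation in \cite{CS} and to fourth--order equations in higher dimension in \cite{YL}. Robust versions are known for the heat equation \cite{HT}, the Navier--Stokes system \cite{MT} and a stochastic KS--KdV equation \cite{EOR}. Our starting point is the robust version for the KS equation, due to Montoya and Breton \cite{MB}. All these works assume
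\begin{equation}\label{agree}
\iint_{\cO_d\times(0,T)}\rho(t)^2|u_d-\ub|^2\,dxdt<\infty
\end{equation}
for a weight $\rho$ that blows up exponentially at $t=T$. Thus the follower must in the end want what the leader wants. Even $u_d=\ub+c$, with a small constant $c\neq0$, is excluded. Approximate controllability needs no such hypothesis \cite{DL}, and a different game is obtained by giving the controllability task to the follower \cite{CFTV}. For exact controllability by the leader, we know of no result that removes \eqref{agree} or shows that it cannot be removed.

We show that both things happen, and that the outcome depends on distances between the regions. The contributions are the following.
\begin{enumerate}
\item[1.] If the follower and the disturbance act at least as close to the leader as to $\cO_d$, then \eqref{agree} can be dropped for the nonlinear KS equation. The result is local. It holds near every trajectory and for every price of the follower, when the price of the disturbance exceeds an explicit threshold.
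\item[2.] This condition is necessary for controllability at linear cost, when $\cO_d$ does not lie between the leader and the other players. If their net reaction overlaps $\cO_d$ outside the leader's region, a generic target defeats every leader control, however large.
\item[3.] For the linear KS and heat equations on an interval, with large prices, we give a necessary and sufficient condition in every configuration. The two conditions differ: the leader can sometimes act through $\cO_d$ for the KS equation, and never for the heat equation.
\end{enumerate}

\subsection{Main problems}
Let $L,T>0$, $I=(0,L)$ and $Q=I\times(0,T)$. Let $\omega=(a,b)\subset I$ be nonempty. Let $\cO,\cD,\cO_d\subset I$ be finite unions of open intervals, with $\cO_d\ne\emptyset$. We consider
\begin{equation}\label{ks}
\begin{cases}
u_t+u_{xxxx}+u_{xx}+uu_x=h1_\omega+v1_{\cO}+\psi1_{\cD}&\text{in }Q,\\
u=u_x=0&\text{on }\{0,L\}\times(0,T),\\
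u(\cdot,0)=u_0&\text{in }I.
\end{cases}
\end{equation}
The leader $h$, the follower $v$ and the disturbance $\psi$ are square integrable on their regions. The game of \cite{MB} has $\cD=I$, and $\cD=\emptyset$ gives the ordinary Stackelberg game. For $u_d\in L^2(\cO_d\times(0,T))$ and prices $\ell,\gamma>0$, put
\[
J_r(v,\psi;h)=\frac12\iint_{\cO_d\times(0,T)}|u-u_d|^2+\frac{\ell^2}2\iint_{\cO\times(0,T)}|v|^2-\frac{\gamma^2}2\iint_{\cD\times(0,T)}|\psi|^2 .
\]
We fix a solution $\ub$ of \eqref{ks} with $h=v=\psi=0$ and initial datum $\ub_0\in H_0^2(I)$. A norm without index is the $L^2$ norm on the domain of the function.

\begin{problem}\label{p1}
\emph{Robust control.} Given $h$, find $(\bar v,\bar\psi)$ such that
\[
J_r(\bar v,\psi;h)\le J_r(\bar v,\bar\psi;h)\le J_r(v,\bar\psi;h)\qquad\text{for all }v,\psi .
\]
\end{problem}

\begin{problem}\label{p2}
\emph{Local controllability with conflicting targets, at linear cost.} Find $\delta,C>0$ with the following property. Whenever
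\[
\varepsilon:=\|u_0-\ub_0\|_{L^2(I)}+\|u_d-\ub\|_{L^2(\cO_d\times(0,T))}\le\delta,
\]
there are $h$ with $\|h\|\le C\varepsilon$ and a solution of Problem \ref{p1} whose state satisfies $u(\cdot,T)=\ub(\cdot,T)$.
\end{problem}

\subsection{Main results}
The joint reaction of the follower and the disturbance is described by
\[
m=\gamma^{-2}1_{\cD}-\ell^{-2}1_{\cO},\qquad \cR=\text{the interior of }\{m\neq0\}.
\]
If $\ell\ne\gamma$, then simply $\cR=\cO\cup\cD$. Put $d(x)=\dist(x,\omega)$. Our geometric condition is
\begin{equation}\label{G}\tag{G}
\dist(x,\cO_d)\ge d(x)\qquad\text{for every }x\in\cR .
\end{equation}
We say that $\cO_d$ \emph{screens} $\cR$ if $b<p<x$ or $x<p<a$ for some $p\in\cO_d$ and $x\in\cR$. Condition \eqref{G} excludes screening. Finally, let
\[
\gamma_0=T\exp\bigl(T/4+T\|\ub_x\|_{L^\infty(Q)}/2\bigr).
\]

\begin{theorem}\label{T1}
Let $\ell>0$ and $\gamma>\gamma_0$.
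\begin{enumerate}
\item[a)] If \eqref{G} holds, then Problem \ref{p2} is solvable, and the saddle point associated with the leader control is unique.
\item[b)] If Problem \ref{p2} is solvable, then
\begin{equation}\label{N}
2\dist(p,\cR)\ge d(p)\qquad\text{for every }p\in\cO_d .
\end{equation}
\end{enumerate}
In particular, if $\cO_d$ does not screen $\cR$, Problem \ref{p2} is solvable if and only if \eqref{G} holds.
\end{theorem}

When the regions overlap, the obstruction needs no bound on the control.

\begin{theorem}\label{T2}
Let $\ell,\gamma>0$ and assume $(\cR\cap\cO_d)\setminus\overline\omega\ne\emptyset$. There is a meagre subset of $L^2(\cO_d\times(0,T))$ such that, for $u_d$ outside it, no $u_0\in L^2(I)$, no $h$ and no associated saddle point give $u(\cdot,T)=\ub(\cdot,T)$.
\end{theorem}

Hence for the game of \cite{MB}, with $\cD=I$, $\gamma>\gamma_0$ and $\ell\ne\gamma$, Problem \ref{p2} is solvable if and only if $\cO_d\subset\omega$.

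For linear equations we can also decide the screened configurations. The optimality system of the linear game is
\begin{equation}\label{lin}
y_t+Ay=h1_\omega+mz,\qquad -z_t+Az=(y-y_d)1_{\cO_d},\qquad y(0)=y_0,\quad z(T)=0 .
\end{equation}
Let $d^*(x)$ be the distance from $x$ to $\omega$ after one reflection at the boundary. That is, $d^*(x)=2L-x-b$ for $x\ge b$, $d^*(x)=x+a$ for $x\le a$, and $d^*=0$ in $\omega$.

\begin{theorem}\label{T3}
Let $\ell$ and $\gamma$ be large enough, depending on $L$, $T$ and the regions. Consider the property that for all $y_0\in L^2(I)$ and $y_d\in L^2(\cO_d\times(0,T))$ some $h$ gives $y(T)=0$ in \eqref{lin}.
\begin{enumerate}
\item[a)] For $A=\partial_x^4+\partial_x^2$ with the boundary conditions of \eqref{ks}, it holds if and only if
\begin{equation}\label{Gs}\tag{G$^*$}
\dist(x,\cO_d)\ge\min\bigl\{d(x),(\sqrt2-1)\,d^*(x)\bigr\}\qquad\text{for every }x\in\cR .
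\end{equation}
\item[b)] For $A=-\partial_x^2$ with Dirichlet conditions, it holds if and only if \eqref{G} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
One simulation in \cite{MB} has $\omega=(-3,1)$ and $\cO=(2,5)$ in $(-30,30)$. If $\cD=\emptyset$, condition \eqref{G} reads $\cO_d\cap(1,9)=\emptyset$ there. A screened example is $L=1$, $\omega=(0,0.1)$, $\cO_d=(0.2,0.4)$, $\cO=(0.9,1)$, $\cD=\emptyset$. It satisfies \eqref{Gs} but not \eqref{G}.
\end{remark}

The mechanism is a balance of two exponentials. At time frequency $\nu$, the conflict of targets reaches a point $x$ damped by $\exp(-c|\nu|^{1/4}\dist(x,\cO_d))$. Cancelling a force at $x$ from $\omega$ costs $\exp(c|\nu|^{1/4}d(x))$. In both cases $c=\sin(\pi/8)$.

Solving a parabolic equation sideways in Gevrey classes is a classical way to build controls \cite{GL,MRR,LRR}. For the KS equation, the sideways Cauchy problem would give the larger constant $\cos(\pi/8)$ in the cost. We reach the sharp constant by solving sideways only for the two oscillating modes. Our product estimates are of the type used in \cite{FT}. The Carleman inequality below comes from a resolvent estimate, in the spirit of \cite{DM}, and it is used as in \cite{FI,MB}. The necessity part of Theorem \ref{T3} is inspired by the holomorphic extension of reachable states of the heat equation \cite{MRR,DE}.

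Section \ref{s2} treats Problem \ref{p1}. Section \ref{s3} proves the three theorems, and Section \ref{s4} lists what remains open. Standard facts and the proofs of two lemmas are in the Appendix.

\section{The robust control problem}\label{s2}
Unless stated otherwise, $A=\partial_x^4+\partial_x^2$, and all equations carry the clamped conditions of \eqref{ks}. We write
\[
Py=y_t+Ay+(\ub y)_x,\qquad P^*z=-z_t+Az-\ub z_x,
\]
\[
V=L^\infty(0,T;L^2(I))\cap L^2(0,T;H_0^2(I)),\qquad X=H^1(0,T;L^2(I))\cap L^2(0,T;H^4\cap H_0^2(I)).
\]
Put $y=u-\ub$, $y_0=u_0-\ub_0$ and $y_d=u_d-\ub$. Then $Py+yy_x=f$, where $f$ is the right--hand side of \eqref{ks}.

\subsection{Existence of the saddle point}
The nonlinear term does not appear in the energy identity
\[
\frac12\frac{d}{dt}\|y\|^2+\|y_{xx}\|^2=\|y_x\|^2-\frac12\int_I\ub_xy^2+\int_Ify .
\]
Since $\|y_x\|^2\le\|y_{xx}\|^2+\frac14\|y\|^2$, we obtain, for data of any size,
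\begin{equation}\label{gain}
\|y\|_{L^2(Q)}\le\gamma_0\|f\|+C\|y_0\|,\qquad\|y\|_V\le C(\|f\|+\|y_0\|).
\end{equation}
The same bounds hold for $Py=f$.

\begin{lemma}\label{saddle}
Let $\ell>0$, $\gamma>\gamma_0$ and $\varepsilon_1=\|y_0\|+\|y_d\|+\|h\|$.
\begin{enumerate}
\item[a)] Every saddle point satisfies $\|\bar v\|+\|\bar\psi\|\le C\varepsilon_1$.
\item[b)] If $(\bar v,\bar\psi)$ is a critical point of $J_r$ and $\varepsilon_2=\varepsilon_1+\|\bar v\|+\|\bar\psi\|$ is small enough, then it is a saddle point, and the only one.
\end{enumerate}
\end{lemma}

\begin{proof}
a) From $J_r(\bar v,0)\le J_r(0,\bar\psi)$ and \eqref{gain} we get
$\ell^2\|\bar v\|^2+\gamma^2\|\bar\psi\|^2\le(\gamma_0\|\bar\psi\|+C\varepsilon_1)^2$.

b) If $J_r(v,\bar\psi)\le J_r(\bar v,\bar\psi)$, then $\|v\|\le C\varepsilon_2$. If $J_r(\bar v,\psi)\ge J_r(\bar v,\bar\psi)$, then $\gamma^2\|\psi\|^2\le(\gamma_0\|\psi\|+C\varepsilon_2)^2+C\varepsilon_2^2$, so $\|\psi\|\le C\varepsilon_2$. Hence only small competitors matter.

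The functional is smooth in $(v,\psi,h,y_0,y_d)$. At the origin its Hessian in $v$ is at least $\ell^2$, and its Hessian in $\psi$ is at most $\gamma_0^2-\gamma^2<0$. So it is strictly convex in $v$ and strictly concave in $\psi$ on a fixed ball. For small $\varepsilon_2$ it follows that $\bar v$ is the only global minimizer of $J_r(\cdot,\bar\psi)$, and $\bar\psi$ the only global maximizer of $J_r(\bar v,\cdot)$. If $(v',\psi')$ is another saddle point, then so are $(v',\bar\psi)$ and $(\bar v,\psi')$. Therefore $(v',\psi')=(\bar v,\bar\psi)$.
\end{proof}

\subsection{Characterization of the robust control}
Let $z$ solve $-z_t+Az-uz_x=(u-u_d)1_{\cO_d}$ with $z(T)=0$. Multiplying the linearized state equation by $z$ shows, as in \cite{MB}, that the partial gradients of $J_r$ are $(z+\ell^2v)|_{\cO}$ and $(z-\gamma^2\psi)|_{\cD}$. So the critical points are exactly the pairs $\bar v=-\ell^{-2}z|_{\cO}$, $\bar\psi=\gamma^{-2}z|_{\cD}$, where $y,z\in V$ solve
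\begin{equation}\label{opt}
\begin{cases}
Py+yy_x=h1_\omega+mz&\text{in }Q,\\
P^*z-yz_x=(y-y_d)1_{\cO_d}&\text{in }Q,\\
y(0)=y_0,\quad z(T)=0&\text{in }I.
\end{cases}
\end{equation}

\section{Controllability}\label{s3}
We have to decide whether $y(T)=0$ can be achieved in \eqref{opt}. The steps are these.
\begin{enumerate}
\item[i)] Under \eqref{G} we solve the problem near $t=T$, ignoring the initial condition.
\item[ii)] We connect $y_0$ to that solution by a Carleman inequality whose weight depends on time only.
\item[iii)] We prove the negative results, and then treat the linear equations.
\end{enumerate}

\subsection{Solution near the final time}
Put $\tau=T-t$. A function on $I\times\mathbb R$ is \emph{causal} if it vanishes for $\tau<0$. Let $\hat f(x,\lambda)=\int_{\mathbb R}e^{-\lambda\tau}f\,d\tau$. This transform turns $\partial_t+A$ into $A-\lambda$, and $-\partial_t+A$ into $A+\lambda$. For $\Re\lambda>0$ put
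\[
k=\lambda^{1/4},\qquad\nu=\Im\lambda,\qquad\mu=\sin(\pi/8)\,|\nu|^{1/4},\qquad\epsilon_\pm=e^{\pm i\pi/4}.
\]
Then $|\arg k|<\pi/8$ and
\begin{equation}\label{mu}
|\Im k|\le\mu\le\min\{\Re k,\ \Re(\epsilon_+k),\ \Re(\epsilon_-k)\}.
\end{equation}
The second inequality holds because $\cos(3\pi/8)=\sin(\pi/8)$. For the first, $\sin\vartheta/\sin(\vartheta/4)=4\cos(\vartheta/4)\cos(\vartheta/2)$ decreases on $(0,\pi/2]$, so $\sin(\vartheta/4)\le\sin(\pi/8)(\sin\vartheta)^{1/4}$ there.

For large $|k|$, the roots of $\xi^4+\xi^2=\lambda$ are $\pm ik_1,\pm k_2$, and those of $\xi^4+\xi^2=-\lambda$ are $\pm\zeta_+,\pm\zeta_-$. They are meromorphic functions of $k$ at infinity, with
\begin{equation}\label{roots}
k_1,k_2=k+O(1/k),\qquad\zeta_\pm=\epsilon_\pm k+O(1/k).
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}\label{kernels}
There is $M_0\ge1$ such that the following holds for $\Re\lambda\ge M_0$ and $0\le j\le3$. All kernels are holomorphic in $\lambda$.
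\begin{enumerate}
\item[a)] The clamped Green function of $A+\lambda$ is, with $\iota,\iota'\in\{+,-\}$,
\begin{equation}\label{green}
\begin{split}
\Gamma(x,x')={}&\sum_\iota c_\iota e^{-\zeta_\iota|x-x'|}+\sum_{\iota,\iota'}c_{\iota\iota'}\bigl(e^{-\zeta_\iota x-\zeta_{\iota'}x'}+e^{-\zeta_\iota(L-x)-\zeta_{\iota'}(L-x')}\bigr)\\
&+\sum_\iota e^{-\zeta_\iota L}\Theta_\iota(x,x').
\end{split}
\end{equation}
The coefficients are meromorphic at $k=\infty$ and $O(k^{-3})$, with $|c_\pm|\sim|k|^{-3}/4$. Also $|\partial_x^j\Theta_\iota|\le C|k|^{j-3}$. Moreover $\Gamma=\Gamma_++\Gamma_-$, where
\[
|\partial_x^j\Gamma|\le C|k|^{j-3}e^{-\mu|x-x'|},\qquad|\Gamma_\pm|\le C|k|^{-3}e^{-\Re(\epsilon_\pm k)|x-x'|}.
\]
\item[b)] There are fundamental solutions $K_0,K_+,K_-$ of $A-\lambda$, clamped at $x=L$, such that
\begin{align*}
|\partial_x^jK_0(x,x')|&\le C|k|^{j-3}e^{\mu(x'-x)},&&x,x'\in I,\\
|\partial_x^jK_\pm(x,x')|&\le C|k|^{j-3}e^{(\sqrt2-1)\Re(\epsilon_\pm k)d^*(x')},&&x,x'\in(b,L).
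\end{align*}
\end{enumerate}
The kernels $\Gamma$ and $K_0$ are real for real $\lambda$.
\end{lemma}

Let $M\ge M_0$ and $\lambda=M+i\nu$. For a function $r$ on $I$ and $s\in\mathbb R$, define
\[
\|f\|_{r,s}^2=\int_{\mathbb R}\int_I|k|^{2s}e^{2r(x)\mu}|\hat f(x,M+i\nu)|^2\,dxd\nu,\qquad[f]_{r,s}=\|f\|_{r,s}+\|f_x\|_{r,s-1}.
\]
Thus $r(x)$ is a Gevrey radius in time that depends on the point.

Define $\cS$ by $\widehat{\cS f}=\int_I\Gamma(\cdot,x')\hat f(x')dx'$. Define $\cK$ on $(b,L)$ by $\widehat{\cK f}=\int_b^LK_0(\cdot,x')\hat f(x')dx'$, and on $(0,a)$ by the mirror formula. Continue $\cK f$ into $\omega$ by a fixed extension operator in $x$. We take it bounded in $H^j$ for each $j\le4$, with extensions that vanish in $\omega$ except near $\{a,b\}\cap I$. Both $\cS f$ and $\cK f$ are clamped at $0$ and $L$, and
\[
(-\partial_t+A)\cS f=f\ \text{ in }I\times\mathbb R,\qquad(\partial_t+A)\cK f=f\ \text{ in }(I\setminus\overline\omega)\times\mathbb R .
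\]

A \emph{multiplier} is a function of $\tau$ with values in $L^\infty(I)$ that is compactly supported and of Gevrey order $2$. Fix a scalar multiplier $\chi$ supported in $|\tau|<T$, with $\chi=1$ for $|\tau|\le T/2$. By Lemma \ref{known}c), $q=\chi\ub$ and $q_x$ are multipliers.

\begin{lemma}\label{ops}
Let $r$ be $1$--Lipschitz with $|r|\le2L$, and let $|s|\le8$.
\begin{enumerate}
\item[a)] For each multiplier $g$ we have $\|gf\|_{r,s}\le C_g\|f\|_{r,s}$.
\item[b)] The operators $\cS$ and $\cK$ preserve causality, and
\[
\sum_{j\le3}\|\partial_x^j\cS f\|_{r,s+3-j}\le C\|f\|_{r,s},\qquad\sum_{j\le4}\|\partial_x^j\cK f\|_{d,4-j}\le C\|f\|_{d,1}.
\]
\item[c)] If $0\le r\le d$ and $s\in\{0,1\}$, then $\|\chi yf\|_{r,s}\le C_M[y]_{d,4}\|f\|_{r,s}$.
\end{enumerate}
The constants in a) and b) do not depend on $M$.
\end{lemma}

\begin{proof}
a) The Fourier transform of $g$ is $O(e^{-c|\nu|^{1/2}})$ in $L^\infty(I)$. Moreover $|\mu(\nu)-\mu(\nu')|\le\mu(\nu-\nu')$ and $|k(\nu)/k(\nu')|\le(1+|\nu-\nu'|)^{1/4}$. Young's inequality gives the claim.

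b) For $j\le3$ use Lemma \ref{kernels}. Note that $x'-x=d(x')-d(x)$ on $(b,L)$, and that $d=0$ in $\omega$. For $j=4$ use the equation $(A-\lambda)\widehat{\cK f}=\hat f$ outside $\omega$.

Let $f$ be causal. The kernels are holomorphic and $O(e^{L|\lambda|^{1/4}})$ for $\Re\lambda\ge M$. So for $\eta>0$ the function $e^{-\eta\lambda^{1/2}}\widehat{\cK f}$ lies in the Hardy space of this half--plane. By the Paley--Wiener theorem it is the transform of a causal function. As $\eta\to0$ it converges to $\widehat{\cK f}$ in $L^2$ on the line $\Re\lambda=M$. Hence $\cK f$ is causal. The same argument applies to $\cS$.

c) By the one--dimensional Sobolev inequality and $\mu\le|k|$,
\[
|k|^{7/2}\|e^{d\mu}\hat y\|_{L^\infty(I)}\le C\bigl(|k|^4\|e^{d\mu}\hat y\|_{L^2(I)}+|k|^3\|e^{d\mu}\hat y_x\|_{L^2(I)}\bigr).
\]
Since $\int|k|^{-5}d\nu<\infty$, the function $|k|\,\|e^{d\mu}\hat y\|_{L^\infty(I)}$ has $L^1_\nu$ norm at most $C[y]_{d,4}$. The transform of $e^{-M\tau}yf$ is $(2\pi)^{-1}\hat y*\hat f$, a convolution in $\nu$. As $\mu$ is subadditive and $|k(\nu)|\le2|k(\nu')||k(\nu-\nu')|$, Young's inequality gives the stated bound for $e^{-M\tau}yf$. It remains to apply a) with $g=\chi e^{M\tau}$.
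\end{proof}

\begin{proposition}\label{terminal}
Assume \eqref{G}, and let $\|y_d\|$ be small. There are $y^\sharp,z^\sharp\in X$ and $h^\sharp\in L^2(\omega\times(0,T))$, with norms at most $C\|y_d\|$, that solve the two equations of \eqref{opt} for $T/2<t<T$ and satisfy $y^\sharp(T)=z^\sharp(T)=0$.
\end{proposition}

\begin{proof}
Let $r=\min\{d,\dist(\cdot,\cO_d)\}$. This function is $1$--Lipschitz, $0\le r\le d$, and $r=0$ on $\cO_d$. Condition \eqref{G} says precisely that $r=d$ on $\cR$. Extend $y_d$ by zero, so that $\|y_d1_{\cO_d}\|_{r,0}\le C\|y_d\|$. In the space of real causal pairs with norm $[y]_{d,4}+[z]_{r,3}$ we solve
\begin{equation}\label{fix}
y=\cK\bigl(mz-(qy)_x-\chi yy_x\bigr),\qquad z=\cS\bigl((y-y_d)1_{\cO_d}+qz_x+\chi yz_x\bigr).
\end{equation}
We have $\|mz\|_{d,1}=\|mz\|_{r,1}$ and $|k|\ge M^{1/4}$. Hence Lemma \ref{ops}a) gives
\[
\|mz\|_{d,1}+\|(qy)_x\|_{d,1}+\|y1_{\cO_d}\|_{r,0}+\|qz_x\|_{r,0}\le CM^{-1/2}\bigl([y]_{d,4}+[z]_{r,3}\bigr).
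\]
By Lemma \ref{ops}b), we can fix $M$ so that the linear part of the right--hand side of \eqref{fix} has norm at most $1/2$. The quadratic part comes from a bounded bilinear map, by Lemma \ref{ops}c). For small $y_d$, the contraction principle gives a solution $(y^\sharp,z^\sharp)$ of norm at most $C\|y_d\|$.

On $Q$ we have $\|y^\sharp\|_X\le C\|y_d\|$ by Lemma \ref{ops}b), and $\|z^\sharp\|_X\le C\|y_d\|$ by parabolic regularity. Both functions are causal and continuous in time with values in $L^2(I)$, so they vanish at $t=T$. Let $h^\sharp$ be $(\partial_t+A)y^\sharp$ minus the argument of $\cK$ in \eqref{fix}. It vanishes outside $\omega$ and has the required bound. Finally, $\chi=1$ and $q=\ub$ for $T/2<t<T$.
\end{proof}

\subsection{Carleman inequality}
From now on $\rho(t)=\tau^{9/4}e^{1/\tau^2}$, and $\|\cdot\|_\omega$ is the $L^2$ norm restricted to $x\in\omega$. On $(0,T)$ we have $\rho\ge c>0$ and $-C\le\rho_t/\rho\le2\tau^{-3}$.

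\begin{proposition}\label{carleman}
Assume that $\cO_d$ does not screen $\cR$. For all $\varphi,\theta\in X$ with $\theta(0)=0$,
\begin{equation}\label{obs}
\|\varphi(0)\|+\|\rho^{-1}\varphi\|+\|\rho^{-1}\theta\|\le C\bigl(\|e^{-1/\tau^2}g_1\|+\|\rho^{-1}g_2\|+\|\rho^{-1}\varphi\|_\omega\bigr),
\end{equation}
where $g_1=P^*\varphi-\theta1_{\cO_d}$ and $g_2=P\theta-m\varphi$.
\end{proposition}

\begin{proof}
\textbf{Resolvent estimate.} For real $\lambda\ge M_0$ and $w\in H^4\cap H_0^2(I)$ we claim that
\begin{equation}\label{res}
\|w\|\le C\lambda^{-3/4}\|(A-\lambda)w\|+C\|w\|_\omega .
\end{equation}
Let $Y=\kappa\int_b^LK_0(\cdot,x')w(x')dx'$, where $\kappa$ is smooth, equal to $1$ on $[b,L]$ and to $0$ on $[0,(a+b)/2]$. Here $\mu=0$, so $\|Y\|\le C\lambda^{-3/4}\|w\|$. Also $(A-\lambda)Y-w1_{(b,L)}$ is supported in $\overline\omega$ and has norm at most $C\|w\|$. Pairing with $w$ bounds $\int_b^Lw^2$ by $\|w\|$ times the right--hand side of \eqref{res}. The interval $(0,a)$ is symmetric, and \eqref{res} follows.

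\textbf{Estimate for $\varphi$.} Let $\eta(\tau)$ be smooth, equal to $1$ for $\tau\le\tau_0$ and to $0$ for $\tau\ge2\tau_0$. Put $w=\eta e^{-1/\tau^2}\varphi$ and $\Lambda=2\tau^{-3}$. Then
\[
e^{-1/\tau^2}P^*(\eta\varphi)=-w_t+(A-\Lambda)w-\ub w_x .
\]
Integration by parts in time gives
\[
\|-w_t+(A-\Lambda)w\|^2=\|w_t\|^2+\|(A-\Lambda)w\|^2-6\|\tau^{-2}w\|^2 .
\]
By \eqref{res}, and by pairing $(A-\Lambda)w$ with $w$, we have respectively
\begin{align*}
\|\tau^{-9/4}w\|&\le C\|(A-\Lambda)w\|+C\|\tau^{-9/4}w\|_\omega,\\
\|w_x\|&\le C\|\tau^{-3/2}w\|+C\|\tau^{3/2}(A-\Lambda)w\|.
\end{align*}
Since $9/4>2$, the terms $\tau^{-2}w$ and $\ub w_x$ are absorbed when $\tau_0$ is small. Adding the energy estimate for $\varphi(0)$, we obtain
\[
\|\varphi(0)\|+\|\rho^{-1}\varphi\|\le C\bigl(\|e^{-1/\tau^2}P^*\varphi\|+\|\rho^{-1}\varphi\|_\omega+\|\varphi1_{\tau>\tau_0}\|\bigr).
\]

\textbf{Estimate for $\theta$.} As $\rho_t/\rho\ge-C$, the energy estimate gives $\|\rho^{-1}\theta\|\le C\|\rho^{-1}(m\varphi+g_2)\|$. Moreover $e^{-1/\tau^2}=\tau^{9/4}\rho^{-1}$, so the term $\theta1_{\cO_d}$ in $P^*\varphi$ is absorbed for small $\tau$. This proves \eqref{obs} with the additional terms $\|\varphi1_{\tau>\tau_1}\|+\|\theta1_{\tau>\tau_1}\|$ on the right, for some $\tau_1>0$.

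\textbf{Compactness and uniqueness.} If \eqref{obs} fails, take a sequence with left--hand side $1$ and right--hand side tending to $0$. By energy estimates and the Aubin--Lions lemma, a subsequence converges in $L^2(I\times(0,T'))$ for every $T'<T$. By the previous step the limit $(\varphi,\theta)$ is not zero. It satisfies
\[
P^*\varphi=\theta1_{\cO_d},\qquad P\theta=m\varphi,\qquad\theta(0)=0,\qquad\varphi=0\ \text{ in }\omega\times(0,T).
\]
Let $J$ be the convex hull of $\omega\cup\cR$. Since there is no screening, $J\cap\cO_d\subset\overline\omega$. Hence $P^*\varphi=0$ almost everywhere in $J\times(0,T)$. Lemma \ref{known}c) gives $\varphi=0$ there. Thus $m\varphi=0$, and so $\theta=0$. The same lemma now gives $\varphi=0$ in $Q$, a contradiction.
\end{proof}

\subsection{Null controllability of the linearized system}
In the next statement the sources and the states carry the same weight. This will let us treat $y^\sharp$ and $z^\sharp$ as perturbations.

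\begin{proposition}\label{null}
Assume that $\cO_d$ does not screen $\cR$. There is a linear map $(f_1,f_2,y_0)\mapsto(y,z,h)$ such that
\[
Py=f_1+h1_\omega+mz,\qquad P^*z=f_2+y1_{\cO_d},\qquad y(0)=y_0,\quad z(T)=0,
\]
\[
\|\rho y\|_V+\|\rho z\|_V+\|\rho h\|\le C(\|\rho f_1\|+\|\rho f_2\|+\|y_0\|),
\]
whenever the right--hand side is finite. In particular $y(T)=0$.
\end{proposition}

\begin{proof}
By \eqref{obs} and the Riesz representation theorem, there is $(y,z,h)$, linear in the data, such that
\[
\iint_Q(yg_1+zg_2)-\iint_{\omega\times(0,T)}h\varphi=\iint_Q(f_1\varphi+f_2\theta)+\int_Iy_0\varphi(0)
\]
for all $(\varphi,\theta)$ as in Proposition \ref{carleman}. The norms $\|e^{1/\tau^2}y\|$, $\|\rho z\|$ and $\|\rho h\|$ are bounded by the data. Taking $\theta=0$, and then $\varphi=0$, shows that $y$ and $z$ solve their equations by transposition. They are therefore the solutions in $V$.

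In the energy estimate for $\rho y$, the weight contributes at most $\iint2\tau^{-3}\rho^2y^2\le C\|e^{1/\tau^2}y\|^2$. In the backward energy estimate for $\rho z$, it contributes at most $C\|\rho z\|^2$; to justify this, use $\min\{\rho,n\}$ and let $n\to\infty$. This gives the bounds in $V$.
\end{proof}

\subsection{Local exact controllability to trajectories}
\begin{proof}[Proof of Theorem \ref{T1}a)]
We look for a solution of \eqref{opt} of the form $(y^\sharp+y,z^\sharp+z,h^\sharp+h)$, with $(y^\sharp,z^\sharp,h^\sharp)$ from Proposition \ref{terminal}. The correction must solve the system of Proposition \ref{null} with initial datum $y_0-y^\sharp(0)$ and sources
\[
f_1=e_1-(y^\sharp y)_x-yy_x,\qquad f_2=e_2+y^\sharp z_x+yz^\sharp_x+yz_x .
\]
Here $-e_1$ and $-e_2$ are the errors of $(y^\sharp,z^\sharp,h^\sharp)$ in \eqref{opt}. They vanish for $t>T/2$, so $\|\rho e_1\|+\|\rho e_2\|\le C\varepsilon$. Since $H^2(I)\subset W^{1,\infty}(I)$,
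\[
\|\rho\,w\,\tilde w_x\|+\|\rho\,\tilde w\,w_x\|\le C\|w\|_V\|\rho\tilde w\|_V .
\]
For small $\varepsilon$, Proposition \ref{null} therefore defines a contraction on a ball $\|\rho y\|_V+\|\rho z\|_V\le C\varepsilon$. Its fixed point gives a solution of \eqref{opt} of size $O(\varepsilon)$, whose first component vanishes at $T$. By Lemma \ref{saddle}b), the corresponding critical point is the unique saddle point.
\end{proof}

\subsection{Obstructions}
\begin{proof}[Proof of Theorem \ref{T2}]
Choose an open interval $J\subset\cO_d\setminus\overline\omega$ on which $m$ is a nonzero constant, and $0\ne\kappa\in C_c^\infty(J)$. Let $(y,z,h)$ solve \eqref{opt} with $y(T)=0$. On $(T/2,T)$ both $y$ and $z$ have the regularity of $X$, so $y$ is bounded there. In $J$,
\[
y_t+y_{xxxx}=mz-y_{xx}-(\ub y+y^2/2)_x .
\]
Suppose that $y\in L^2_tH^s_{loc}(J)$ with $s\in\{4,\dots,7\}$. Then the right--hand side and the commutator with a cut--off lie in $L^2_tH^{s-3}_{loc}(J)$. So $y\in L^2_tH^{s+1}_{loc}(J)$ on a slightly shorter time interval ending at $T$. Hence $y\in L^2(3T/4,T;H^8_{loc}(J))$.

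For $n\in\mathbb N$ put
\[
\langle w\rangle_n=\int_{3T/4}^T\int_Jw\,\kappa\,e^{inx-n^4\tau}\,dxdt .
\]
If $w\in L_t^2H^s_{loc}(J)$, then $\langle w\rangle_n=O(n^{-s-2})$. The same holds with derivatives of $\kappa$ in place of $\kappa$. We integrate by parts, using $y(T)=z(T)=0$. The terms at $t=3T/4$ are exponentially small, and we get
\[
\langle y_t+y_{xxxx}\rangle_n=O(n^{-7}),\qquad\langle-z_t+z_{xxxx}\rangle_n=2n^4\langle z\rangle_n+O(n^{-3}).
\]
The first equation of \eqref{opt} now gives $\langle z\rangle_n=O(n^{-7})$. The second then gives $\langle y_d\rangle_n=O(n^{-3})$. But the functional $n^3\langle\cdot\rangle_n$ has norm at least $cn$ on $L^2$. By the Banach--Steinhaus theorem, the set of $y_d$ on which these functionals stay bounded is meagre.
\end{proof}

The remaining obstructions are proved for a decoupled system. The next lemma and its proof also apply to the heat equation.

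\begin{lemma}\label{decouple}
Suppose that for every $y_d$ there is a solution of
\begin{equation}\label{dec}
Py=h1_\omega+mz,\qquad P^*z=g1_{\cO_d},\qquad y(0)=y(T)=z(T)=0
\end{equation}
with $g=y-y_d$. Then for every $g\in L^2(\cO_d\times(0,T))$ system \eqref{dec} has a solution with $\|h\|\le C\|g\|$.
\end{lemma}

\begin{proof}
The pairs $(g,h)$ for which \eqref{dec} holds form a Hilbert space. On it, $(g,h)\mapsto g-y|_{\cO_d}$ is onto, and $(g,h)\mapsto y|_{\cO_d}$ is compact. So $(g,h)\mapsto g$ has closed range. If $g$ vanishes near $t=T$, then so does $z$, and $g$ lies in the range by null controllability (Lemma \ref{known}b)). Such $g$ are dense. The map is therefore onto, and the open mapping theorem gives the bound.
\end{proof}

\begin{proposition}\label{echo}
If the conclusion of Lemma \ref{decouple} holds, then no $p\in\cO_d$ satisfies $0<2\dist(p,\cR)<d(p)$.
\end{proposition}

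\begin{proof}
Suppose that there is such a $p$. After moving it slightly, it has a unique nearest point $x_1$ in $\overline\cR$, and $x_1\in I$. Put $\sigma=|x_1-p|$, $r_1(x)=|x-p|$ and $r_2=r_1-2\sigma$. Then
\begin{equation}\label{radii}
r_1+r_2\ge0\ \text{ on }\cR,\qquad r_2\ge d(p)-2\sigma>0\ \text{ on }\omega .
\end{equation}

\textbf{Point sources.} For a scalar function $\alpha(\tau)$, let $S_0\alpha$ have transform $\Gamma(\cdot,p)\hat\alpha$. Define $S\alpha$ by $S\alpha=S_0\alpha+\cS(q\,\partial_xS\alpha)$. Fix $M$ large. By Lemma \ref{ops} the Neumann series converges, and for $r\in\{r_1,r_2\}$ and $s\in\{0,-8\}$,
\begin{equation}\label{point}
\sum_{j\le3}\|\partial_x^jS\alpha\|_{r,s+3-j}+\|S\alpha-S_0\alpha\|_{r,s+5}\le C\bigl\||k|^se^{r(p)\mu}\hat\alpha\bigr\|_{L^2_\nu}.
\end{equation}
The operator $S$ preserves causality, and $P^*S\alpha=\alpha(\tau)\delta_p(x)$ for $|\tau|<T/2$.

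Let $\alpha\in C_c^\infty(0,T/4)$ and $\beta\in C_c^\infty(-\infty,0)$, in the variable $\tau$. Let $\kappa(x)$ be smooth and zero near $p$, with $1-\kappa$ compactly supported in $\cO_d\setminus\overline\cR$. For $0<\tau<T/2$ put $z=\kappa S\alpha$ and $\varphi=S\beta$. Continue both to $T/2<\tau<T$ as solutions of $P^*w=0$. Then $P^*\varphi=0$ in $Q$ and $z(T)=0$. The function $g=P^*z$ is supported in $\cO_d$, and $\|g\|\le C\|\alpha\|$ by \eqref{point}.

Multiplying the first equation of \eqref{dec} by $\varphi$ gives $\iint_Qmz\varphi=-\iint h\varphi$. By Lemma \ref{known}b), $\|\varphi1_{\tau>T/4}\|\le C\|\varphi1_{\tau<T/4}\|_\omega$. With $\chi_1(\tau)=\chi(2\tau)$ and \eqref{radii}, we deduce
\begin{equation}\label{pair}
\Bigl|\iint_{I\times\mathbb R}m\chi_1\,S\alpha\,S\beta\Bigr|\le C\|\alpha\|\,\|\varphi1_{\tau<T/4}\|_\omega\le C\|\alpha\|\,\|S\beta\|_{r_2,-5}.
\end{equation}

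\textbf{Reduction to constant coefficients.} By Plancherel's theorem and \eqref{radii},
\[
\Bigl|\iint e^{-2M\tau}mf_1f_2\Bigr|\le C\|f_1\|_{r_1,s}\|f_2\|_{r_2,-s}.
\]
Let $\chi_2=\chi_1e^{2M\tau}$. Then $\chi_2S\alpha-S_0(\chi_2\alpha)=\cS(\chi_2'S\alpha+\chi_2q\,\partial_xS\alpha)$, whose norm $\|\cdot\|_{r_1,5}$ is at most $C\|\alpha\|$. In \eqref{pair} we first replace $\chi_2S\alpha$ by $S_0(\chi_2\alpha)$, using $s=5$. We then replace $S\beta$ by $S_0\beta$, using $s=3$. By \eqref{point},
\begin{equation}\label{pair0}
\Bigl|\int_{\mathbb R}\Sigma\,\widehat{\chi_2\alpha}\,\overline{\hat\beta}\,d\nu\Bigr|\le C\|\alpha\|\,\bigl\||k|^{-8}e^{-2\sigma\mu}\hat\beta\bigr\|_{L^2_\nu},\qquad\Sigma(\nu):=\int_Im(x)|\Gamma(x,p)|^2dx .
\end{equation}

The function $\Sigma$ is real and even. Lemma \ref{kernels}a) and the identity $\partial_\lambda\Gamma(x,p)=-\int\Gamma(x,x')\Gamma(x',p)dx'$ give
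\[
|\Sigma|\le C|k|^{-6}e^{-2\sigma\mu},\qquad|\Sigma'|\le C|k|^{-9}e^{-2\sigma\mu}.
\]
As $\nu\to+\infty$, $\Re\zeta_+=\mu+o(1)$ and $\Re\zeta_-=(1+\sqrt2)\mu+o(1)$. So the term $c_+e^{-\zeta_+|x-p|}$ dominates \eqref{green} for $x$ near $x_1$. There $m$ is zero on one side of $x_1$ and a nonzero constant on the other. The rest of $\cR$ gives an exponentially smaller contribution. Hence
\begin{equation}\label{lower}
|\Sigma(\nu)|\ge c|\nu|^{-7/4}e^{-2\sigma\mu}\qquad\text{for large }|\nu| .
\end{equation}

\textbf{Conclusion.} For $n\in4\mathbb N$ and integers $0\le s\le10$, let $N_n(s)=\||\nu|^{n-s/4}e^{-2\sigma\mu}\|_{L^2_\nu}$. Then
\[
N_n(s)^2=8\,(8n-2s+3)!\,\bigl(4\sigma\sin(\pi/8)\bigr)^{-(8n-2s+4)},\qquad\text{so}\qquad N_n(s)\asymp n^{-s}N_n(0).
\]
Let $B_n$ be the inverse Fourier transform of $\nu^n\Sigma$. It is real and even. In \eqref{pair0} take $\beta=e^{M\tau}\partial_\tau^n\eta$, where $\eta\ge0$ runs through an approximate identity supported in $\tau<0$. In the limit,
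\[
\Bigl|\int e^{M\tau}\alpha B_n\,d\tau\Bigr|\le C\|\alpha\|N_n(8).
\]
Since $B_n$ is even, $\|B_n\|_{L^2(-T/4,T/4)}\le CN_n(8)$. Moreover
\[
\|\tau B_n\|_{L^2(\mathbb R)}\le C\|(\nu^n\Sigma)'\|\le C\bigl(nN_n(10)+N_n(9)\bigr).
\]
Thus $\|B_n\|_{L^2(\mathbb R)}\le Cn^{-8}N_n(0)$. On the other hand, \eqref{lower} gives $\|B_n\|\ge cn^{-7}N_n(0)-C^n$. As $N_n(0)$ grows faster than any exponential, this is a contradiction for large $n$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T1}]
Assume that Problem \ref{p2} is solvable. Apply it with $u_0=\ub_0$ and $u_d=\ub+\eta y_d$, and let $\eta\to0$. By Lemma \ref{saddle}a) and energy estimates, the solutions of \eqref{opt} are $O(\eta)$ in $V\times V\times L^2$. The quadratic terms are $O(\eta^2)$ in $L^2(Q)$. Dividing by $\eta$ and taking a weak limit, we obtain the hypothesis of Lemma \ref{decouple}.

A ball is not meagre, so Theorem \ref{T2} shows that the open set $\cO_d\setminus\overline\omega$ does not meet $\cR$. Hence $\dist(p,\cR)>0$ at each of its points, and Proposition \ref{echo} gives \eqref{N}.

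Finally, suppose that there is no screening and that \eqref{G} fails. Then $|x-p|<d(x)$ for some $x\in\cR$ and $p\in\cO_d$, say with $x>b$. Thus $p>b$, and so $p\ge x$. This gives $d(p)=d(x)+(p-x)>2(p-x)$, which contradicts \eqref{N}.
\end{proof}

\subsection{The exact condition for linear equations}
Here $\ub=0$. For the heat equation we set $k=\lambda^{1/2}$, so that $|\Im k|\le\Re k$. We then use
\begin{equation}\label{heat}
K_0=\frac{\sin k(x-x')}{k}1_{x<x'},\qquad\Gamma=\frac{e^{-k|x-x'|}-e^{-k(x+x')}-e^{-k(2L-x-x')}+O(e^{-L\Re k})}{2k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}, sufficiency]
Assume \eqref{Gs}. Let $g\in L^2(\cO_d\times(0,T))$ be extended by zero, and let $z=\cS g$. Then $\hat z=\hat z_++\hat z_-$, where $\hat z_\pm=\int\Gamma_\pm(\cdot,p)\hat g(p)dp$. For $x\in(b,L)$ put
\[
\hat y(x)=\sum_\pm\int_b^L\widetilde K_\pm(x,x')\,m(x')\,\hat z_\pm(x')\,dx' .
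\]
Here $\widetilde K_\pm=K_0$ if $\dist(x',\cO_d)\ge d(x')$, and $\widetilde K_\pm=K_\pm$ otherwise. Then $(A-\lambda)\hat y=m\hat z$. By Lemma \ref{kernels}, \eqref{mu} and \eqref{Gs}, the decay of $\hat z_\pm$ compensates the growth of $\widetilde K_\pm$. Therefore
\[
|\partial_x^j\hat y|\le C\|m\|_\infty|k|^{j-6}\|\hat g(\cdot,\lambda)\|,\qquad j\le4,\quad\Re\lambda\ge M_0 .
\]
For the heat equation under \eqref{G}, take $\hat y=\int_b^LK_0m\hat z\,dx'$. The same bound holds with $|k|^{j-2}$, for $j\le2$.

In both cases $y$ is causal, by the Paley--Wiener theorem. Treat $(0,a)$ symmetrically, take real parts, extend $y$ into $\omega$, and define $h$ by the equation. Then add a null--controlled solution that cancels $y$ at $t=0$. This gives a solution of \eqref{dec}, linear in $g$, whose first component $Yg$ satisfies $\|Yg\|\le C\|m\|_\infty\|g\|$.

Let $y^0$ be a null--controlled solution starting from $y_0$. If $\ell$ and $\gamma$ are large, the equation $g=(Yg+y^0)|_{\cO_d}-y_d$ has a solution. Then $Yg+y^0$ is the first component of a solution of \eqref{lin}, and it vanishes at $T$. For small $\|m\|_\infty$ the solution of \eqref{lin} with this control is unique.
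\end{proof}

The converse uses the following lemma, which is proved in the Appendix.

\begin{lemma}\label{sums}
Let $0<\vartheta\le\pi/4$ and $R,c,k_0>0$. Suppose that, for real $k\ge k_0$,
\begin{equation}\label{exps}
\sum_{j=1}^Na_j(k)e^{-kw_j}=\alpha_+(k)e^{ikR}+\alpha_-(k)e^{-ikR}+O(e^{-ck}).
\end{equation}
Here the $w_j$ are distinct, and the $a_j\not\equiv0$ are meromorphic at infinity. The functions $\alpha_\pm$ are holomorphic and polynomially bounded on $k_0+\{|\arg k|\le\vartheta\}$. Then no $w_j$ lies in
\[
U=\bigl\{w:\ \Re w<c,\ \ \Re w<(R-|\Im w|)\tan\vartheta\bigr\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3}, necessity]
By Lemma \ref{decouple}, system \eqref{dec} is solvable for every $g$. Suppose that the geometric condition fails at $x_1\in\cR$, because of a point $p\in\cO_d$. By symmetry we may assume $x_1>b$, and then $p>b$. Put $R=L-b$. Let $\vartheta=\pi/8$ in case a) and $\vartheta=\pi/4$ in case b). Let, respectively,
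\[
\Phi(x)=\cos k_1(L-x)-\frac{k_2}{k_1}\sin k_1(L-x)-e^{-k_2(L-x)},\qquad\Phi(x)=\sin k(L-x).
\]
Then $A\Phi=\lambda\Phi$, and $\Phi$ satisfies the boundary conditions at $L$.

Take a solution of \eqref{dec} and transform it over $0<\tau<T$. As $y(0)=y(T)=0$, we have $(A-\lambda)\hat y=m\hat z$ in $(b,L)$. Moreover $\hat y$ is bounded in the domain of $A$ for $\Re\lambda\ge0$. In Green's formula only the terms at $x=b$ remain, so
\begin{equation}\label{moment}
\int_b^Lm\hat z\,\Phi\,dx=\alpha_+(k)e^{ikR}+\alpha_-(k)e^{-ikR},
\end{equation}
with $\alpha_\pm$ as in Lemma \ref{sums}. We used \eqref{roots} and the boundedness of $e^{-(k_2+ik)R}$ in the sector. For real $\lambda\to\infty$, transforming $z$ over all $\tau>0$ instead changes $\hat z$ by $O(e^{-\lambda T/2})$ in the two cases below.

\textbf{Case 1: $\cR\cap\cO_d$ meets $(b,L)$.} Choose $[p_1,p_2]$ inside an open subinterval of $\cR\cap\cO_d\cap(b,L)$ on which $m$ is constant. Let $g=1_{(p_1,p_2)}(x)$, so that $\lambda\hat z=(A+\lambda)^{-1}g$. Green's formula on each interval where $m$ is constant gives, for real $k$ and some $c>0$,
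\[
2\lambda^2\int_b^Lm\hat z\,\Phi\,dx=m(p_1)\int_{p_1}^{p_2}\Phi\,dx+O(e^{-ck}).
\]
The last integral contains the exponent $w=i(L-p_1)\in U$. This contradicts \eqref{moment} and Lemma \ref{sums}.

\textbf{Case 2: $\cR\cap\cO_d$ does not meet $(b,L)$.} Then $p\notin\overline\cR$. Replace $x_1$ by the point of $\overline\cR$ closest to $p$ on the same side. The condition is still strictly violated, because its right--hand side is $1$--Lipschitz on $[b,L]$. Now $x_1\in(b,L)$ is a jump point of $m$. In case a) we may assume $p<x_1$, since otherwise Proposition \ref{echo} applies.

Let $z$ be the response to the source $\delta_p(x)1_{\tau>0}$, cut off near $p$ as in the proof of Proposition \ref{echo}. It corresponds to some $g\in L^2(\cO_d\times(0,T))$, and $\lambda\hat z=\Gamma(\cdot,p)$ on $\cR$. We integrate \eqref{green} or \eqref{heat} against $m\Phi$, term by term. Then \eqref{moment} takes the form \eqref{exps}, with $c=L/\sqrt2$ in case a) and $c=L$ in case b). The exponents come from the jump points $x_j$ of $m1_{(b,L)}$. Write $s_j=L-x_j$ and $\sigma=|x_1-p|$.

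In case b) the exponents have real part $|x_j-p|$, $x_j+p$ or $2L-x_j-p$, and imaginary part $\pm s_j$. So $w_*=\sigma+is_1$ occurs exactly once, with a nonzero coefficient. It lies in $U$, because $\sigma<d(x_1)=R-s_1$. This contradicts Lemma \ref{sums}.

In case a) the exponents are the sums of one element from each of the sets
\[
\bigl\{\epsilon_\iota|x_j-p|,\ \ \epsilon_\iota x_j+\epsilon_{\iota'}p,\ \ \epsilon_\iota s_j+\epsilon_{\iota'}(L-p)\bigr\},\qquad\{is_j,\,-is_j,\,s_j\}.
\]
The term with exponent
\[
w_*=\epsilon_+\sigma-is_1=\epsilon_+(L-p)-(\epsilon_++i)s_1
\]
has a nonzero coefficient. To see that it is not cancelled, regard the exponents as affine functions of $p$. Those with the same slope as $w_*$ are $\epsilon_+(L-p)+\xi s_j$, with $\xi\in\{-\epsilon_+,\epsilon_+,\epsilon_-\}+\{i,-i,1\}$. Among these values of $\xi$, only $-\epsilon_+-i$ has negative real and imaginary parts. So no other term has the same affine function as $w_*$. After a small change of $p$, the exponent $w_*$ occurs exactly once.

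Since $\cot(\pi/8)=1+\sqrt2$, we have $w_*\in U$ if and only if
\[
(1+\sqrt2)\frac{\sigma}{\sqrt2}+\Bigl|\frac{\sigma}{\sqrt2}-s_1\Bigr|<R .
\]
This is equivalent to the two inequalities $\sigma<R-s_1=d(x_1)$ and $(1+\sqrt2)\sigma<R+s_1=d^*(x_1)$. They are exactly the failure of \eqref{Gs}, so Lemma \ref{sums} gives a contradiction.
\end{proof}

\section{Comments and open problems}\label{s4}
\begin{itemize}
\item The conditions \eqref{G} and \eqref{Gs} do not depend on $T$, and the case of equality is controllable. We use neither $\omega\cap\cO=\emptyset$ nor $\omega\cap\cO_d\ne\emptyset$, both of which are assumed in \cite{MB}. The necessity part of Theorem \ref{T3} holds for all $\ell,\gamma>0$.
\item For the nonlinear equation we have not decided the screened configurations that satisfy \eqref{N}. If $\ub=0$, the linearization argument in the proof of Theorem \ref{T1} shows that \eqref{Gs} is necessary for Problem \ref{p2}. We do not know whether it is sufficient. The linear proof treats $\hat z_+$ and $\hat z_-$ separately, and the nonlinearity mixes them.
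\item Theorem \ref{T1}b) uses the bound $\|h\|\le C\varepsilon$. Outside the setting of Theorem \ref{T2}, we have not excluded that more expensive controls succeed for the nonlinear equation.
\item Our kernels are one--dimensional. The right geometric condition in higher dimension is open, even for the heat equation.
\end{itemize}

\section{Appendix}
We first collect the standard facts used above.

\begin{lemma}\label{known}
\leavevmode
\begin{enumerate}
\item[a)] For $L^2$ sources and data, the equations $Py=f$, $P^*z=f$ and $Py+yy_x=f$ have unique solutions in $V\cap C([0,T];L^2(I))$, which depend smoothly on the data. The solutions have the regularity of $X$ away from the starting time, and belong to $X$ if the datum is in $H_0^2(I)$.
\item[b)] If $P^*\varphi=0$ and $0\le t_1<t_2\le T$, then $\|\varphi(t_1)\|\le C\|\varphi\|_{L^2(\omega\times(t_1,t_2))}$. Equivalently, $Py=h1_\omega$ is null controllable on $(t_1,t_2)$. The same holds for the heat equation.
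\item[c)] The trajectory $\ub$ exists for all $t>0$. It is analytic in $t>0$ with values in $H_0^2(I)$, and analytic in $I\times(0,\infty)$. If $J\supset\omega$ is an open interval, $P^*\varphi=0$ in $J\times(0,T)$, and $\varphi=0$ in $\omega\times(0,T)$, then $\varphi=0$ in $J\times(0,T)$.
\end{enumerate}
\end{lemma}

For a) see the appendices of \cite{CS,MB}. Estimate \eqref{gain} makes the nonlinear solutions global, and smoothness follows from the implicit function theorem. Part b) follows from the Carleman estimates of \cite{CMP} and \cite{FI}; see also \cite[Section 3.1]{MB}. In c), analyticity in time is given by \cite[Section 3.4]{He}, and by the equation it also holds with values in $H^4(I)$. Joint analyticity then follows from the Cauchy--Kovalevskaya theorem in the variable $x$, with the uniqueness statement of \cite{Ni}. The last assertion is Holmgren's theorem \cite[Section 8.6]{Ho}, since the only characteristics of $P^*$ are the lines $t=\text{const}$.

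\begin{proof}[Proof of Lemma \ref{kernels}]
The operator $(\partial_x^2-\xi_1^2)(\partial_x^2-\xi_2^2)$ has the fundamental solution
\[
E(x,x')=\frac1{\xi_2^2-\xi_1^2}\Bigl(\frac{e^{-\xi_1|x-x'|}}{2\xi_1}-\frac{e^{-\xi_2|x-x'|}}{2\xi_2}\Bigr).
\]
We use it with $(\xi_1,\xi_2)=(\zeta_+,\zeta_-)$ for $A+\lambda$, and with $(\xi_1,\xi_2)=(\mp ik_1,k_2)$ for $A-\lambda$. In each case $\xi_1$, $\xi_2$ and $\xi_1\pm\xi_2$ have size $|k|$. A $2\times2$ Vandermonde system therefore gives coefficients $c_{ll'}=O(k^{-3})$, meromorphic at infinity, such that
\begin{equation}\label{half}
E(x,x')+\sum_{l,l'=1}^2c_{ll'}e^{-\xi_l(L-x)-\xi_{l'}(L-x')}
\end{equation}
is clamped at $x=L$. By \eqref{roots}, replacing the roots by their leading terms changes each exponential by a bounded factor.

a) Add to \eqref{half} the mirror correction at $x=0$. The remaining boundary values carry a factor $e^{-\zeta_+L}$ or $e^{-\zeta_-L}$. Remove them with a combination of $e^{-\zeta_\pm x}$ and $e^{-\zeta_\pm(L-x)}$. After division of the derivative rows by $k$, this $4\times4$ system is block Vandermonde up to an exponentially small error. It is uniformly invertible for large $M_0$, which proves \eqref{green}.

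The bound on $\partial_x^j\Gamma$ follows from \eqref{mu}. Each term of \eqref{green} contains a factor $e^{-\zeta_\iota l}$ with $l\ge|x-x'|$, because $\max\{x,x'\}$ and $\max\{L-x,L-x'\}$ are at least $|x-x'|$. We assign that term to $\Gamma_\iota$.

b) Let $K_\pm$ be \eqref{half} with $(\xi_1,\xi_2)=(\mp ik_1,k_2)$. For $x,x'\in(b,L)$, both $|x-x'|$ and $2L-x-x'$ are at most $d^*(x')$. So all the exponentials are bounded by $C\exp(d^*(x')\max\{\mp\Im k,0\})$. If $\mp\Im k>0$, then $\Re k\ge(1+\sqrt2)|\Im k|$ gives
\[
\Re(\epsilon_\pm k)=\frac{\Re k+|\Im k|}{\sqrt2}\ge(1+\sqrt2)|\Im k| .
\]
This is the bound for $K_\pm$. Finally, define $K_0$ by
\begin{align*}
(k_1^2+k_2^2)K_0={}&\frac{\sin k_1(x-x')}{k_1}1_{x<x'}-\frac{e^{-k_2|x-x'|}}{2k_2}\\
&+\frac{e^{-k_2(L-x')}}{2k_2}\Bigl(\cos k_1(L-x)+\frac{k_2}{k_1}\sin k_1(L-x)\Bigr).
\end{align*}
It differs from $E$ by a solution of the homogeneous equation, and it is clamped at $L$. Since $|\Im k|\le\mu\le\Re k$, each of its three terms satisfies the stated bound.
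\end{proof}

\begin{proof}[Proof of Lemma \ref{sums}]
Increase $k_0$ so that the $a_j$ are holomorphic for $|k|\ge k_0$. Multiply \eqref{exps} by $e^{kw}$, with $\Re w$ very negative, and integrate over $(k_0,\infty)$. For the term with $\alpha_\pm$, turn the path to $k_0+e^{\pm i\vartheta}\mathbb R_+$. This continues it holomorphically to $\Re w<(R\pm\Im w)\tan\vartheta$. So the right--hand side continues to the convex set $U$. Turning the path to $k_0\pm i\mathbb R_+$ shows that the $j$th term on the left continues to $\mathbb C\setminus(w_j+[0,\infty))$.

Suppose that some exponent lies in $U$, and let $w_j$ be the leftmost exponent on the same horizontal line. Then $w_j+(-\infty,0]\subset U$, and all the other terms are holomorphic near this half--line. Hence the $j$th term continues holomorphically to $w_j$ from the left. But $a_j(k)\sim c'k^{l}$ for some $c'\ne0$ and $l\in\mathbb Z$. For $n\ge\max\{0,-l\}$, the $n$th derivative of that term is $\int_{k_0}^\infty k^na_j(k)e^{k(w-w_j)}dk$. It is unbounded as $w$ tends to $w_j$ from the left, a contradiction.
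\end{proof}

\end{document}
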